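# Single-step consensus over compact submanifolds from initial states of small mean oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riemannian and projected gradient descent for consensus over a compact submanifold. Existing linear convergence theorems either require many communication rounds per iteration or use a neighborhood that shrinks with the number of agents and with the spectral gap. We prove that one round per iteration suffices whenever the initial state has small mean oscillation along the random walk of the network. For the projected method, the admissible oscillation depends on the manifold alone. For the Riemannian method with a unit step and any retraction, it is uniform over all connected networks whose self-weights are bounded below. The threshold is explicit and, in the worst case, optimal within a factor of 15. It admits initial states that are arbitrarily dense in a connected manifold. After reducing the threshold by an absolute factor, we obtain the Euclidean rate, whenever that rate is at least $1/2$, from the first iteration and with a prefactor that tends to one uniformly in the number of agents and the spectral gap.

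## 1. Introduction

Suppose that $N$ agents occupy the vertices of a connected undirected graph and that each holds a point of a compact submanifold $\mathcal M\subset\mathbb R^{d\times r}$. The agents wish to agree on one point by exchanging states with their neighbors. Given a mixing matrix $W$ and an integer $t\ge1$, this task is modeled by

$$
\min_{\mathbf x\in\mathcal M^N}\ \varphi^t(\mathbf x):=\frac14\sum_{i,j=1}^N W^t_{ij}\,|x_i-x_j|^2. \tag{1.1}
$$

A gradient evaluation costs $t$ communication rounds, so the case of main interest is $t=1$.

Without the constraint, a unit gradient step multiplies the consensus error by at most $\sigma_2^t$, where $\sigma_2$ is the second largest singular value of $W$. With the constraint, (1.1) can have other critical points, and the initial state must be restricted. This paper asks how much restriction is needed on a large, slowly mixing network.

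### 1.1. Literature review

Chen et al. [3] proved local linear convergence of Riemannian gradient descent (RGD) on the Stiefel manifold. Deng and Hu [6] treated projected gradient descent (PGD) on compact submanifolds. Both take $t$ so large that $\sigma_2^t=O(N^{-1/2})$.

Our starting point is the theorem of Hu, Zhang, and Deng [8, Theorem 3.5] on RGD with a unit step and any retraction. It gives the Q-linear rate $\sigma_2^t+1/2$, provided that $\sigma_2^t\le1/(4\sqrt N)$ and that every agent starts within $O(N^{-1/2})$ of the mean.

Hu and Deng [7, Theorems 3.3 and 3.6] later allowed $t=1$ for both methods. To our knowledge, theirs is the strongest single-step result for general compact submanifolds. They require the norm of the whole stacked error to be $O(1-\sigma_2)$. A typical agent must then start within $O((1-\sigma_2)/\sqrt N)$ of the mean, which is $O(N^{-5/2})$ on a cycle. A ball in the stacked norm is also used for the recent landing iteration on the Stiefel manifold [11]. Consensus based on geodesic distances is studied in [16], and qualitative global results for spheres appear in [15].

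Our method has precedents in analysis and probability. Wang [18], following Koch and Tataru [10], solved the harmonic map heat flow on Euclidean space for data of small mean oscillation (BMO). Our self-bounding estimate is a discrete relative of Tevzadze's argument [14] for quadratic backward stochastic equations. Darling [5] used such equations to construct martingales on manifolds. BMO norms defined by a Markov semigroup, and their interpolation, are studied in [9]. Here we adapt these ideas to discrete iterations on arbitrary networks, control the retraction error of a unit step, and extract the sharp rate.

### 1.2. Contribution

We measure the initial state by a seminorm $\operatorname{osc}(\mathbf x_0)$ that never exceeds the largest distance of an agent from the mean. A constant $K$ describes the manifold and the retraction. A number $\omega\in(0,1]$ describes the aperiodicity of the network. It equals $1$ for PGD, and for RGD with $t=1$ it is at least $\min_iW_{ii}$. Put $\eta=5K\operatorname{osc}(\mathbf x_0)/\omega$. For the unit step, our results are as follows; see also Table 1.

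- If $\eta\le1/2$, then for every $t\ge1$, any $\ell$ consecutive iterations multiply the consensus error by at most $\sigma_2^{t\ell}+\eta$ (Theorem 3.5). Thus the nonlinear loss $\eta$ does not accumulate with $\ell$. Under the connectivity hypothesis of [8], the choice $\ell=1$ gives their rate with a radius independent of $N$.

- If $\eta$ is below an absolute constant, the error after $k$ iterations is at most $(1+C\eta)\max\{\sigma_2^t,1/2\}^k$ times the initial error, with $C$ absolute (Theorem 4.3).

- The neighborhood contains states that are spread over the entire manifold, and its radius is worst-case optimal up to a numerical factor. On Stiefel and oblique manifolds, with self-weights bounded below, small oscillation is also necessary for the iterates to track Euclidean consensus (Section 5).

**Table 1.** Guarantees for the unit step on a general compact submanifold. Constants depending on the manifold and the retraction are suppressed.

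| | Method | Rounds per iteration | Initial state |
|---|---|---|---|
| [8, Theorem 3.5] | RGD | $\sigma_2^t\le1/(4\sqrt N)$ | largest error $\lesssim N^{-1/2}$ |
| [7] | RGD, PGD | $t=1$ | root mean square error $\lesssim(1-\sigma_2)N^{-1/2}$ |
| This paper | RGD | any $t\ge1$ | oscillation $\lesssim\omega$ |
| This paper | PGD | any $t\ge1$ | oscillation $\lesssim1$ |

### 1.3. Notation

We write $|\cdot|$ for the Frobenius norm on $\mathbb R^{d\times r}$ and regard a state as a function $\mathbf x(i)=x_i$ on $\{1,\dots,N\}$. For a scalar or matrix-valued function $f$, let

$$
\|f\|_p=\Big(\frac1N\sum_i|f(i)|^p\Big)^{1/p},\qquad \|f\|_\infty=\max_i|f(i)|.
$$

Inner products of functions are normalized in the same way. The stacked norm of [7, 8] is $\sqrt N\|\cdot\|_2$.

An $N\times N$ matrix acts by $(Af)(i)=\sum_jA_{ij}f(j)$. Inequalities between functions are pointwise. The matrix $J$ has all entries $1/N$, and $\hat f=Jf$ is the mean of $f$. We identify points with constant functions. Finally, $\bar{\mathbf x}$ denotes a point of $\mathcal M$ nearest to $\hat{\mathbf x}$, so that $\|\mathbf x-\bar{\mathbf x}\|_2$ is the distance from $\mathbf x$ to the solution set of (1.1).

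## 2. Preliminary

### 2.1. Manifold optimization

Throughout, $\mathcal M$ is a compact smooth submanifold without boundary. Its tangent and normal spaces at $x$ are $T_x\mathcal M$ and $N_x\mathcal M$, with orthogonal projections $P_{T_x}$ and $P_{N_x}$. For every smooth retraction $R$ there is a constant $M_0$ such that [1]

$$
|R_x(u)-x-u|\le M_0|u|^2\qquad(x\in\mathcal M,\ u\in T_x\mathcal M). \tag{2.1}
$$

Fix a step size $\alpha\in(0,1]$ and put $A=(1-\alpha)I+\alpha W^t$, so that $\alpha\nabla\varphi^t(\mathbf x)=\mathbf x-A\mathbf x$. With $g_k=\mathbf x_k-A\mathbf x_k$, the two methods read

$$
\text{RGD:}\quad \mathbf x_{k+1}(i)=R_{\mathbf x_k(i)}\big(-P_{T_{\mathbf x_k(i)}}g_k(i)\big),
\qquad
\text{PGD:}\quad \mathbf x_{k+1}(i)\in P_{\mathcal M}\big((A\mathbf x_k)(i)\big).
$$

Here $P_{\mathcal M}(z)$ is the set of points of $\mathcal M$ nearest to $z$.

### 2.2. Proximal smoothness

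As in [8], choose $\gamma>0$ such that $\mathcal M$ is $2\gamma$-proximally smooth, that is, points at distance less than $2\gamma$ from $\mathcal M$ have a unique nearest point. Then the normal inequality [4] holds:

$$
\langle v,y-x\rangle\le\frac{|v|}{4\gamma}|y-x|^2\qquad(x,y\in\mathcal M,\ v\in N_x\mathcal M). \tag{2.2}
$$

In particular, $|P_{N_x}(y-x)|\le|y-x|^2/(4\gamma)$.

**Lemma 2.1.** *Let $Y$ be a random point of $\mathcal M$ with mean $z$ and variance $V=\mathbb E|Y-z|^2$. Then $\operatorname{dist}(z,\mathcal M)\le V/(2\gamma)$. Consequently, every $\mathbf x\in\mathcal M^N$ satisfies*

$$
\|\mathbf x-\hat{\mathbf x}\|_2\le\|\mathbf x-\bar{\mathbf x}\|_2\le\Big(1+\frac{\|\mathbf x-\hat{\mathbf x}\|_2^2}{8\gamma^2}\Big)\|\mathbf x-\hat{\mathbf x}\|_2. \tag{2.3}
$$

*Proof.* Let $y\in P_{\mathcal M}(z)$ and $\tau=|z-y|$. Then $z-y\in N_y\mathcal M$ and $\tau^2\le V$. By (2.2),

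$$
\tau^2=\mathbb E\langle z-y,Y-y\rangle\le\frac{\tau}{4\gamma}(V+\tau^2)\le\frac{\tau V}{2\gamma}.
$$

For (2.3), let $Y$ be the state of a uniformly chosen agent and use $\|\mathbf x-\bar{\mathbf x}\|_2^2=V+\tau^2$. ∎

### 2.3. Euclidean consensus and mean oscillation

The following assumption is in force throughout.

**Assumption 2.2.** The matrix $W$ is symmetric, has nonnegative entries and a positive diagonal, and has row sums equal to one. Its fixed vectors are the constants.

It follows that $A$ is symmetric and stochastic, hence a contraction in each $\|\cdot\|_p$, and that

$$
\sigma:=\|A-J\|_{\rm op}\le1-\alpha+\alpha\sigma_2^t<1.
$$

This is the rate of Euclidean consensus. For the unit step, $\sigma=\sigma_2^t$.

Let $X_0,X_1,\dots$ be the random walk with transition matrix $A$, and put

$$
\Gamma_k(f)=A^k|f|^2-|A^kf|^2.
$$

Thus $\Gamma_k(f)(i)$ is the variance of $f(X_k)$ given $X_0=i$. For $2\le p\le\infty$ define

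$$
\operatorname{osc}_p(f)=\max\Big\{\tfrac12\|f-Af\|_p,\ \sup_{k\ge1}\big\|\sqrt{\Gamma_k(f)}\big\|_p\Big\},\qquad \operatorname{osc}=\operatorname{osc}_\infty.
$$

Since $A$ contracts $\|\cdot\|_{p/2}$, we have

$$
\big\|\sqrt{A\phi}\big\|_p\le\big\|\sqrt\phi\big\|_p\qquad(\phi\ge0,\ 2\le p\le\infty). \tag{2.4}
$$

Moreover, $\Gamma_k(f)\le A^k|f-c|^2$ for every constant $c$, and $\Gamma_k(f)\to\|f-\hat f\|_2^2$ as $k\to\infty$. Therefore

$$
\operatorname{osc}_p(f)\le\|f-c\|_p,\qquad \|f-\hat f\|_2\le\operatorname{osc}(f). \tag{2.5}
$$

The overlap of the laws of the walk at two consecutive times is

$$
o_m=\min_i\sum_j\min\{A^m_{ij},A^{m+1}_{ij}\}\qquad(m\ge0).
$$

Note that $o_0=\min_iA_{ii}$. The constants in our results are

$$
\begin{aligned}
\text{RGD:}\quad&K=M_0+\frac1{4\gamma},&&\omega=\max\Big\{o_0,\ \max_{m\ge1}\frac{o_m}{17(m+1)}\Big\};\\
\text{PGD:}\quad&K=\frac1{2\gamma},&&\omega=1.
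\end{aligned}
$$

Each row of $A^m-J$ has Euclidean length at most $\sigma^m$, so the absolute values of its entries sum to at most $\sqrt N\sigma^m$. Hence

$$
o_m=1-\frac12\max_i\sum_j|A^m_{ij}-A^{m+1}_{ij}|\ge1-\sqrt N\sigma^m. \tag{2.6}
$$

## 3. Locally linear convergence by small mean oscillation

Let $\{\mathbf x_k\}$ be generated by RGD or PGD. We compare $\mathbf x_n$ with the Euclidean iterate $A^{n-k}\mathbf x_k$ over time intervals of arbitrary length. Write

$$
\mathbf x_{k+1}=A\mathbf x_k+e_k,\qquad v_k=\Gamma_1(\mathbf x_k),\qquad
E_k=\begin{cases}v_k+|g_k|^2&\text{for RGD},\\ v_k&\text{for PGD}.\end{cases}
$$

The first lemma bounds the error of one step by the local energy $E_k$.

**Lemma 3.1.** *For both methods, $|e_k|\le KE_k$. For RGD, also $o_0E_k\le v_k$.*

*Proof.* For PGD, apply Lemma 2.1 with weights $A_{ij}$. For RGD, fix $i$ and write $x=\mathbf x_k(i)$ and $g=g_k(i)$. Then $E_k(i)=\sum_jA_{ij}|\mathbf x_k(j)-x|^2$ and

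$$
e_k(i)=\big[R_x(-P_{T_x}g)-x+P_{T_x}g\big]+P_{N_x}g.
$$

By (2.1), the bracket has norm at most $M_0|g|^2\le M_0E_k(i)$. Since $g=\sum_jA_{ij}(x-\mathbf x_k(j))$, (2.2) gives $|P_{N_x}g|\le E_k(i)/(4\gamma)$.

The term $j=i$ in the sum for $g$ vanishes. The Cauchy–Schwarz inequality therefore gives $|g|^2\le(1-A_{ii})E_k(i)$, that is, $v_k(i)\ge A_{ii}E_k(i)$. ∎

For $0\le k\le n$, define the accumulated quantities

$$
H_{k,n}=\sum_{s=k}^{n-1}A^{n-1-s}E_s,\qquad
h_{k,n}=\sum_{s=k}^{n-1}A^{n-1-s}v_s,\qquad
B_n=\max_{0\le l\le n}\big\|\sqrt{H_{0,l}}\big\|_\infty.
$$

Then $H_{k,l}\le B_n^2$ whenever $k\le l\le n$. Unrolling the iteration gives

$$
|\mathbf x_n-A^{n-k}\mathbf x_k|\le KH_{k,n}. \tag{3.1}
$$

To bound $H_{k,n}$, we read the iterates backward in time along the random walk.

**Lemma 3.2.** *Let $k\le n$, $X_0=i$, and $b\ge\sqrt2KB_n$.*

*(a) One can write $\mathbf x_k(X_{n-k})-\mathbf x_n(i)=Z+Z'$, where*

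$$
\mathbb EZ=0,\qquad\mathbb E|Z|^2=h_{k,n}(i),\qquad\mathbb E|Z'|^2\le b^2H_{k,n}(i).
$$

*(b) One can write $\mathbf x_k(X_{n+1-k})-(A\mathbf x_n)(i)=Z+Z'$, where*

$$
\mathbb EZ=0,\qquad\mathbb E|Z|^2=h_{k,n+1}(i),\qquad\mathbb E|Z'|^2\le b^2(AH_{k,n})(i).
$$

*Proof.* Let $\mathbb E_s$ denote expectation given $X_0,\dots,X_s$, and put $Y_s=\mathbf x_{n-s}(X_s)$. For $0\le s<n-k$,

$$
\mathbb E_sY_{s+1}=(A\mathbf x_{n-1-s})(X_s)=Y_s-e_{n-1-s}(X_s).
$$

Thus $Y_{n-k}-Y_0=Z+Z'$ with

$$
Z=\sum_{s<n-k}(Y_{s+1}-\mathbb E_sY_{s+1}),\qquad Z'=-\sum_{s<n-k}e_{n-1-s}(X_s).
$$

The summands of $Z$ are martingale differences with second moments $(A^sv_{n-1-s})(i)$. This proves the claims about $Z$ in (a).

Put $a_s=E_{n-1-s}(X_s)$ for $0\le s<n-k$. Then $\mathbb E_s\sum_{u\ge s}a_u=H_{k,n-s}(X_s)\le B_n^2$. The usual energy inequality for increasing processes follows:

$$
\mathbb E\Big(\sum_sa_s\Big)^2\le2\,\mathbb E\sum_sa_s\,\mathbb E_s\sum_{u\ge s}a_u\le2B_n^2H_{k,n}(i).
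$$

Since $|Z'|\le K\sum_sa_s$, this proves (a).

For (b), apply (a) to the walk $X_1,X_2,\dots$ conditionally on $X_1$, and add $\mathbf x_n(X_1)-(A\mathbf x_n)(i)$ to the resulting $Z$. The added term is centered, is orthogonal to $Z$, and has second moment $v_n(i)$. Finally, $v_n+Ah_{k,n}=h_{k,n+1}$. ∎

The next lemma shows that the accumulated energy bounds itself, with no factor depending on the length of the time interval.

**Lemma 3.3.** *Let $k\le n$ and $2\le p\le\infty$, and put $S=\max_{k\le l\le n}\|\sqrt{H_{k,l}}\|_p$. Then*

$$
\big\|\sqrt{H_{k,n+1}}\big\|_p\le\omega^{-1/2}\big(\operatorname{osc}_p(\mathbf x_k)+\sqrt2KB_nS\big).
$$

*Proof.* Put $b=\sqrt2KB_n$ and $U=\operatorname{osc}_p(\mathbf x_k)+bS$. Standard deviation is a seminorm, so Lemma 3.2(b) gives

$$
\sqrt{h_{k,l+1}}\le\sqrt{\Gamma_{l+1-k}(\mathbf x_k)}+b\sqrt{AH_{k,l}}\qquad(k\le l\le n).
$$

By (2.4) and $h_{k,k}=0$,

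$$
\big\|\sqrt{h_{k,l}}\big\|_p\le U\qquad(k\le l\le n+1). \tag{3.2}
$$

This settles PGD, where $H=h$. By Lemma 3.1, it also settles RGD when $\omega=o_0$.

It remains to treat RGD with $\omega=o_m/(17(m+1))$ for some $m\ge1$. For $k\le l\le n$ put $l'=\max\{k,l-m\}$. We claim that

$$
\sqrt{o_m}\,|g_l|\le\mathbf 1_{\{l<k+m\}}\sqrt{A^{l-k}|g_k|^2}+\sqrt{h_{l',l}}+\sqrt{h_{l',l+1}}+b\sqrt{H_{l',l}}+b\sqrt{AH_{l',l}}. \tag{3.3}
$$

Suppose first that $l\ge k+m$, so $l'=l-m$. Fix $i$ and put $\nu_j=\min\{A^m_{ij},A^{m+1}_{ij}\}$. For every $j$,

$$
g_l(i)=\big[\mathbf x_{l'}(j)-(A\mathbf x_l)(i)\big]-\big[\mathbf x_{l'}(j)-\mathbf x_l(i)\big].
$$

Take norms in $L^2(\nu)$. The measure $\nu$ has mass at least $o_m$ and is dominated by the laws of both $X_m$ and $X_{m+1}$. The two parts of Lemma 3.2, applied to the pair $(l',l)$, now give (3.3).

If $l<k+m$, then $l'=k$ and

$$
g_l=A^{l-k}g_k+(I-A)(\mathbf x_l-A^{l-k}\mathbf x_k).
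$$

By Jensen's inequality and (3.1), $|g_l|\le\sqrt{A^{l-k}|g_k|^2}+KH_{k,l}+KAH_{k,l}$. Both $H_{k,l}$ and $AH_{k,l}$ are at most $B_n^2$, and $o_m\le1$. Hence (3.3) holds in this case too.

Now put

$$
G=H_{k,n+1}-h_{k,n+1}=\sum_{l=k}^nA^{n-l}|g_l|^2.
$$

A given time lies in at most $m$ of the intervals $[l',l-1]$ and in at most $m+1$ of the intervals $[l',l]$. Therefore

$$
\sum_{l=k}^nA^{n-l}h_{l',l}\le mh_{k,n},\qquad
\sum_{l=k}^nA^{n-l}h_{l',l+1}\le(m+1)h_{k,n+1},\qquad
\sum_{l=k}^nA^{n-l}H_{l',l}\le mH_{k,n}.
$$

For each $i$, apply Minkowski's inequality to (3.3) with weights $A^{n-l}_{ij}$ on the pairs $(l,j)$. This yields

$$
\sqrt{\frac{o_m}{m+1}}\sqrt G\le\sqrt{A^{n-k}|g_k|^2}+\sqrt{h_{k,n}}+\sqrt{h_{k,n+1}}+b\sqrt{H_{k,n}}+b\sqrt{AH_{k,n}}.
$$

By (2.4) and (3.2), the right side has $p$-norm at most $\|g_k\|_p+2U+2bS\le4U$. The triangle inequality in $\|\cdot\|_{p/2}$ then gives

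$$
\big\|\sqrt{H_{k,n+1}}\big\|_p^2\le U^2+\frac{16(m+1)}{o_m}U^2\le\frac{U^2}{\omega}.\qquad∎
$$

For the rest of the paper, set

$$
\delta=\operatorname{osc}(\mathbf x_0),\qquad\eta=\frac{5K\delta}{\omega},\qquad f_k=\mathbf x_k-\hat{\mathbf x}_k,
$$

and define the neighborhood

$$
\mathcal N=\Big\{\mathbf x\in\mathcal M^N:\ \operatorname{osc}(\mathbf x)\le\frac{\omega}{10K}\Big\}.
$$

Thus $\mathbf x_0\in\mathcal N$ if and only if $\eta\le1/2$.

**Lemma 3.4.** *If $\mathbf x_0\in\mathcal N$, then for all $0\le k\le n$,*

$$
\|\mathbf x_n-A^{n-k}\mathbf x_k\|_p\le\frac{4K}{\omega}\operatorname{osc}_{2p}(\mathbf x_k)^2\qquad(1\le p\le\infty), \tag{3.4}
$$

$$
\|\mathbf x_n-A^{n-k}\mathbf x_k\|_p\le\frac45\,\eta\,\|f_k\|_p\qquad(2\le p\le\infty). \tag{3.5}
$$

*Proof.* We first prove $B_n\le2\delta/\sqrt\omega$ by induction, starting from $B_0=0$. If this bound holds for $n$, then $\sqrt2KB_n/\sqrt\omega\le2\sqrt2K\delta/\omega\le1/2$. In the notation of Lemma 3.3, it follows that

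$$
\big\|\sqrt{H_{k,n+1}}\big\|_p\le\omega^{-1/2}\operatorname{osc}_p(\mathbf x_k)+\tfrac12S. \tag{3.6}
$$

For $k=0$ and $p=\infty$ we have $S=B_n$, which closes the induction.

Hence (3.6) holds for all $k\le n$ and $p\ge2$. A second induction, starting from $H_{k,k}=0$, gives

$$
\big\|\sqrt{H_{k,n}}\big\|_p\le2\omega^{-1/2}\operatorname{osc}_p(\mathbf x_k).
$$

Now use (3.1). The identity $\|H_{k,n}\|_p=\|\sqrt{H_{k,n}}\|_{2p}^2$ gives (3.4). The bound $\|H_{k,n}\|_p\le B_n\|\sqrt{H_{k,n}}\|_p$ and (2.5) give (3.5). ∎

We can now prove the main theorem.

**Theorem 3.5.** *Let $t\ge1$ and $\alpha\in(0,1]$ be arbitrary. Let $\{\mathbf x_k\}$ be generated by PGD, or by RGD with any retraction, from $\mathbf x_0\in\mathcal N$. Then*

$$
\|\mathbf x_{k+\ell}-\bar{\mathbf x}_{k+\ell}\|_2\le(\sigma^\ell+\eta)\,\|\mathbf x_k-\bar{\mathbf x}_k\|_2\qquad(k\ge0,\ \ell\ge1). \tag{3.7}
$$

*In particular, every $\lceil2/(1-\sigma)\rceil$ iterations multiply the error by at most $2/3$. All agents converge to one point $x_\infty\in\mathcal M$, and*

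$$
|x_\infty-\hat{\mathbf x}_0|\le\frac{4K}{\omega}\|\mathbf x_0-\hat{\mathbf x}_0\|_2^2,\qquad
\sup_k\|\mathbf x_k-A^k\mathbf x_0\|_\infty\le\frac{4K}{\omega}\operatorname{osc}(\mathbf x_0)^2. \tag{3.8}
$$

*Proof.* We have

$$
f_{k+\ell}=A^\ell f_k+(I-J)(\mathbf x_{k+\ell}-A^\ell\mathbf x_k). \tag{3.9}
$$

By (3.5) with $p=2$,

$$
\|f_{k+\ell}\|_2\le\big(\sigma^\ell+\tfrac45\eta\big)\|f_k\|_2. \tag{3.10}
$$

In particular, (2.5) gives $\|f_n\|_2\le1.4\,\delta$ for all $n$. Since $K\ge1/(4\gamma)$ and $\omega\le1$, we have $\delta/\gamma\le4\eta/5$. Hence $\|f_n\|_2^2/(8\gamma^2)\le0.16\,\eta^2\le\eta/10$, and (2.3) becomes

$$
\|f_n\|_2\le\|\mathbf x_n-\bar{\mathbf x}_n\|_2\le(1+\eta/10)\|f_n\|_2. \tag{3.11}
$$

As $(\sigma^\ell+\frac45\eta)(1+\frac\eta{10})\le\sigma^\ell+\eta$, we obtain (3.7). If $\ell\ge2/(1-\sigma)$, the factor in (3.7) is at most $e^{-2}+1/2<2/3$. Thus $f_k\to0$.

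By (3.4) with $p=1$ and (2.5),

$$
|\hat{\mathbf x}_n-\hat{\mathbf x}_k|\le\frac{4K}{\omega}\|f_k\|_2^2\qquad(k\le n).
$$

The means therefore form a Cauchy sequence. Its limit $x_\infty$ is the limit of every agent and so lies in $\mathcal M$. Taking $k=0$ gives the first bound in (3.8). The second is (3.4) with $k=0$ and $p=\infty$. ∎

**Remark 3.6.** By (2.5), $\mathcal N$ contains every state whose agents lie in a common ball of radius $\omega/(10K)$. This radius compares with earlier results as follows.

(i) For PGD it equals $\gamma/5$ on every connected network.

(ii) For RGD with $t=1$, we have $\omega\ge1-\alpha+\alpha\min_iW_{ii}$. The radius is at least $1/(20K)$ on every connected network if $\alpha\le1/2$, or if $\alpha=1$ and all $W_{ii}\ge1/2$. On a cycle with weights $1/3$ and a unit step, it is at least $1/(30K)$, compared with a typical error $O(N^{-5/2})$ in [7].

(iii) If $\alpha=1$ and $\sigma_2^t\le1/(4\sqrt N)$, then (2.6) gives $o_1\ge3/4$ and $\omega\ge1/46$. Inequality (3.7) with $\ell=1$ gives the Q-linear rate $\sigma_2^t+\eta\le(1+2\sigma_2^t)/2$ of [8]. The radius is now at least $1/(460K)$ instead of $O(N^{-1/2})$.

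(iv) In all cases, (2.6) with $m=\lceil\log(2\sqrt N)/(1-\sigma)\rceil$ gives $\omega\ge c(1-\sigma)/\log(2N)$ with $c>0$ absolute. For unit-step RGD with very small self-weights, we do not claim that $\mathcal N$ contains the ball of [7], although its radius per agent is larger by a factor of order at least $\sqrt N/\log(2N)$.

## 4. Fourth-moment inequalities and convergence at the Euclidean rate

Iterating (3.7) loses a small fraction of the Euclidean exponent. The rate $\sigma$ is known to be attained asymptotically [8, Remark 3.6], but that observation does not control the transient uniformly in the network. By (3.4), the nonlinear error is controlled by $\|f_k\|_4^2$. We show that this quantity starts small and decays strictly faster than $\max\{\sigma,1/2\}^k$.

### 4.1. Fourth-moment inequalities

The first inequality is a network version of the interpolation between $L^2$ and BMO; compare [9].

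**Lemma 4.1.** *If $\hat f=0$, then $\|f\|_4^2\le3000\operatorname{osc}(f)\,\|f\|_2$.*

*Proof.* We use the maximal inequality of Stein [13] and Rota [12] in the form

$$
\Big\|\sup_{k\ge0}A^k\phi\Big\|_2^2\le8\|\phi\|_2^2\qquad(\phi\ge0). \tag{4.1}
$$

To recall its proof, start the walk from the uniform distribution. By symmetry, $(A^k\phi)(X_k)=\mathbb E[\phi(X_0)\mid X_k,X_{k+1},\dots]$ is a reverse martingale. Its conditional expectation given $X_0$ is $(A^{2k}\phi)(X_0)$. Doob's inequality gives $\|\sup_kA^{2k}\phi\|_2\le2\|\phi\|_2$. Applying this also to $A\phi$ proves (4.1).

Put $\beta=\operatorname{osc}(f)$, which we may assume positive by (2.5). For $\lambda>0$, let

$$
F_\lambda=\{j:\ \lambda-3\beta<|f(j)|<\lambda+3\beta\}.
$$

Suppose $|f(i)|\ge\lambda$. The sequence $|(A^kf)(i)|$ tends to zero, and consecutive terms differ by at most $\|f-Af\|_\infty\le2\beta$. Some term is therefore within $\beta$ of $\lambda$. For that $k$, Chebyshev's inequality and $\Gamma_k(f)\le\beta^2$ give $(A^k\mathbf 1_{F_\lambda})(i)\ge3/4$. By (4.1),

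$$
\#\{i:|f(i)|\ge\lambda\}\le\tfrac{128}{9}\,\#F_\lambda\le15\,\#F_\lambda.
$$

If $\lambda\ge6\beta$ and $j\in F_\lambda$, then $\lambda\le2|f(j)|$. For fixed $j$, these values of $\lambda$ lie in an interval of length $6\beta$. Hence

$$
\begin{aligned}
\sum_i|f(i)|^4&=\sum_i\min\{|f(i)|,6\beta\}^4+\int_{6\beta}^\infty4\lambda^3\,\#\{i:|f(i)|\ge\lambda\}\,d\lambda\\
&\le(6+15\cdot32\cdot6)\,\beta\sum_i|f(i)|^3.
\end{aligned}
$$

The claim follows from $\|f\|_3^3\le\|f\|_4^2\|f\|_2$. ∎

The second inequality uses the Stroock–Varopoulos inequality [17]. Related $L^p$ decay estimates for diffusions appear in [2]. What matters below is that the leading coefficient is strictly smaller than $s$.

**Lemma 4.2.** *Let $Q$ be symmetric, stochastic, and positive semidefinite, with $\|Q-J\|_{\rm op}\le s$ for some $s\in[1/4,1/2]$. Then every $f$ satisfies*

$$
\|Qf\|_4^2\le(1-2^{-11})\,s\,\|f\|_4^2+2\|f\|_2^2.
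$$

*Proof.* Assume $f\ne0$. Put $\phi=|f|$, $u=\phi^2$, and $\psi=Q\phi\ge|Qf|$. Let

$$
a=\|u\|_2=\|f\|_4^2,\qquad\mu=\hat u=\|f\|_2^2\le a,\qquad\Delta=\|su-\psi^2\|_2.
$$

We first bound $\Delta$ from above. Since $0\le\psi^2\le Qu$,

$$
\|Qu-\psi^2\|_2^2\le\|Qu\|_2^2-\|\psi\|_4^4.
$$

On functions of mean zero, the eigenvalues $\lambda$ of $Q$ lie in $[0,s]$ and satisfy $(s-\lambda)^2+\lambda^2\le s^2$. Treating the constant component separately gives

$$
\|su-Qu\|_2^2+\|Qu\|_2^2\le s^2a^2+2\mu^2.
$$

Together, these two bounds imply

$$
\Delta^2\le2\big(s^2a^2+2\mu^2-\|\psi\|_4^4\big). \tag{4.2}
$$

Next we bound $\Delta$ from below. The inequality $(y^3-z^3)(y-z)\ge\frac34(y^2-z^2)^2$ and the symmetry of $Q$ give

$$
\langle\phi^3,\phi-\psi\rangle\ge\tfrac34\langle u,(I-Q)u\rangle\ge\tfrac34(1-s)(a^2-\mu^2).
$$

For $s\in[1/4,1/2]$ we have

$$
\tfrac34(1-s)-(1-\sqrt s)=\tfrac14(1-\sqrt s)(3\sqrt s-1)\ge\tfrac1{16}.
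$$

Also $\phi\,|\sqrt s\,\phi-\psi|\le s^{-1/2}|su-\psi^2|\le2|su-\psi^2|$. Consequently,

$$
\frac{a^2}{16}-\mu^2\le\langle\phi^3,\sqrt s\,\phi-\psi\rangle\le2a\Delta.
$$

Since $\mu\le a$, this gives $a/32\le\Delta+\mu$.

Squaring and using (4.2), we get $2^{-10}a^2\le4(s^2a^2-\|\psi\|_4^4)+10\mu^2$. As $s^2\le1/4$,

$$
\|\psi\|_4^4\le(1-2^{-10})s^2a^2+4\mu^2.
$$

Taking square roots proves the lemma. ∎

### 4.2. Convergence at the Euclidean rate

**Theorem 4.3.** *In the setting of Theorem 3.5, suppose that $\eta\le2^{-17}$, and put $\rho=\max\{\sigma,1/2\}$. Then*

$$
\|\mathbf x_k-\bar{\mathbf x}_k\|_2\le(1+C\eta)\,\rho^k\,\|\mathbf x_0-\bar{\mathbf x}_0\|_2\qquad\text{for all }k\ge0,
$$

*where $C$ is an absolute constant. One may take $C=10^9$.*

*Proof.* Let $\ell$ be the least positive even integer with $s:=\rho^\ell\le1/2$. Then $s\ge1/4$. This is clear if $\ell=2$, and otherwise both $\rho^2$ and $\rho^{\ell-2}$ exceed $1/2$. Thus Lemma 4.2 applies to $Q=A^\ell$. Put

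$$
q_j=\|f_{j\ell}\|_4^2,\qquad z_j=\|f_{j\ell}\|_2.
$$

By (3.9) and (3.5) with $p=4$,

$$
\|f_{(j+1)\ell}\|_4\le\|Qf_{j\ell}\|_4+2\eta\|f_{j\ell}\|_4.
$$

Square this inequality and use $\|Qf_{j\ell}\|_4\le\|f_{j\ell}\|_4$ in the cross term. Lemma 4.2 and $5\eta\le2^{-12}s$ then give

$$
q_{j+1}\le\big((1-2^{-11})s+5\eta\big)q_j+2z_j^2\le(1-2^{-12})sq_j+2z_j^2.
$$

By (3.10), $z_j^2\le(s+\eta)^{2j}z_0^2\le(0.6s)^jq_0$. Therefore

$$
s^{-j-1}q_{j+1}\le(1-2^{-12})s^{-j}q_j+8(0.6)^jq_0.
$$

Summing this recursion and applying Lemma 4.1 to $f_0$, we obtain

$$
\sum_{j\ge0}s^{-j}q_j\le21\cdot2^{12}q_0\le2.6\cdot10^8\,\delta z_0. \tag{4.3}
$$

Now let $j\ell\le k\le(j+1)\ell$. By (3.9), (3.4) with $p=2$, and (2.5),

$$
\|f_k\|_2\le\rho^{k-j\ell}z_j+\frac{4K}{\omega}q_j.
$$

Since $\rho^k\ge s^j/4$,

$$
\rho^{-k}\|f_k\|_2\le s^{-j}z_j+\frac{16K}{\omega}s^{-j}q_j.
$$

For $k=(j+1)\ell$, the left side is $s^{-j-1}z_{j+1}$. Iterating and using (4.3), we find for every $k$ that

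$$
\rho^{-k}\|f_k\|_2\le z_0+\frac{16K}{\omega}\sum_{j\ge0}s^{-j}q_j\le(1+9\cdot10^8\eta)z_0.
$$

The theorem follows from (3.11). ∎

**Remark 4.4.** The numerical constants in Theorem 4.3 are crude. Its content is that they depend on neither $N$ nor the spectral gap.

For $\sigma\ge1/2$ and $\dim\mathcal M\ge1$, the bound is exact in the limit $\eta\to0$. Take a regular curve $c$ in $\mathcal M$, a mean-zero eigenvector $\xi$ of $A$ with eigenvalue of modulus $\sigma$, and $\mathbf x_0(i)=c(\varepsilon\xi_i)$. By (3.5) and (3.11), the ratio of the errors at times $k$ and $0$ tends to $\sigma^k$ as $\varepsilon\to0$.

Some lower cutoff on $\rho$ is necessary for RGD. For two agents on the unit circle with $A=J$ and the exponential retraction, $\sigma=0$, but the angle between them evolves by $\theta\mapsto\theta-\sin\theta$. For small $\sigma$, (3.7) gives the Q-linear rate $\sigma+\eta$.

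## 5. Size and sharpness of the neighborhood

We first show that small oscillation does not force the agents into a small ball.

**Proposition 5.1.** *Let $\mathcal M$ be connected, $t=\alpha=1$, and $\varepsilon>0$. There are a network with $W_{ii}=1/2$ and a state $\mathbf x$ with $\operatorname{osc}(\mathbf x)\le\varepsilon$ such that every point of $\mathcal M$ is within $\varepsilon$ of some agent.*

*Proof.* Take the hypercube $\{0,1\}^n$ with edge weights $1/(2n)$, and put $F(i)=(i_1+\dots+i_n-n/2)/\sqrt n$. Then $AF=(1-1/n)F$ and $\Gamma_1(F)\le1/(2n)$. By telescoping,

$$
\Gamma_k(F)=\sum_{s<k}A^{k-1-s}\Gamma_1(A^sF)\le\frac1{2n}\sum_{s\ge0}(1-1/n)^{2s}\le\frac12.
$$

Choose a $1$-Lipschitz curve $c:\mathbb R\to\mathcal M$ whose restriction to some bounded interval is $\varepsilon/2$-dense in $\mathcal M$. Put $\mathbf x=c(\varepsilon F)$. A $1$-Lipschitz map does not increase variance, and $|\mathbf x-A\mathbf x|\le\varepsilon/\sqrt n$. Hence $\operatorname{osc}(\mathbf x)\le\varepsilon$.

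The values of $\varepsilon F$ form a grid of spacing $\varepsilon/\sqrt n$ in $[-\varepsilon\sqrt n/2,\varepsilon\sqrt n/2]$. The density claim follows for large $n$. ∎

Next we show that the dependence of the radius $\omega/(10K)$ on $\omega$ and $K$ cannot be improved in general.

**Proposition 5.2.** *Let $\mathcal M$ be the unit circle, so that $\gamma=1/2$, and let $N=2$ and $t=\alpha=1$.*

*(a) For every $w\in(0,1/4]$ and $K\ge3$, there are a mixing matrix with $\omega=w$ and a smooth retraction satisfying (2.1) with $M_0=K-1/2$ for which RGD fails to reach consensus from a state with $\operatorname{osc}(\mathbf x_0)\le3\omega/(2K)$.*

*(b) PGD can fail to reach consensus from a state with $\operatorname{osc}(\mathbf x_0)\le2\gamma$.*

*Thus the radius in Theorem 3.5 cannot be multiplied by $15$ for RGD, or by $10$ for PGD.*

*Proof.* (a) Let $W_{11}=W_{22}=w$ and $W_{12}=W_{21}=1-w$. Then

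$$
o_m=1-(1-w)(1-2w)^m\le(2m+1)w,
$$

so $\omega=o_0=w$. Put

$$
\theta=\frac{3w}{K}\le w,\qquad u_0=(1-w)\sin\theta,\qquad\beta=\frac{\theta-u_0}{u_0^2},\qquad
\psi(u)=u+\beta\,\frac{2u_0u^3}{u^2+u_0^2}.
$$

The function $\psi$ is smooth and odd, $\psi(u_0)=\theta$, and $|\psi(u)-u|\le\beta u^2$. From $\sin\theta\ge\theta-\theta^3/6$ we get $\theta-u_0\le\frac{25}{24}w\theta$ and $u_0\ge0.74\,\theta$. Hence $\beta\le2w/\theta=2K/3$.

Identify the plane with $\mathbb C$ and define $R_x(\mathrm iux)=e^{\mathrm i\psi(u)}x$. This is a retraction, and

$$
|R_x(\mathrm iux)-x-\mathrm iux|\le\big(\beta+\tfrac12\big)u^2\le\big(K-\tfrac12\big)u^2.
$$

Start the agents at $e^{\pm\mathrm i\theta/2}$. Their tangent steps have length $u_0$ and point toward each other, so they exchange positions at every iteration. By (2.5) with $c=1$, $\operatorname{osc}(\mathbf x_0)\le\theta/2=3\omega/(2K)$.

(b) With self-weights $3/4$, two antipodal agents form a fixed point. By (2.5) with $c=0$, its oscillation is at most $1=2\gamma$. ∎

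**Remark 5.3.** The retraction in (a) depends on $w$. A dependence on the network is unavoidable even for one fixed retraction. For $\psi(u)=u+u^3$ and small $w$, the function $\psi((1-w)\sin\theta)-\theta$ is negative for small $\theta>0$ and equals $\frac{14}3w^{3/2}+O(w^{5/2})$ at $\theta=2\sqrt w$. Hence there is a periodic orbit with oscillation at most $\sqrt w$. We do not determine the optimal power of $\omega$ for each individual retraction.

Finally, on manifolds contained in a sphere, such as the Stiefel and oblique manifolds, the oscillation determines the distance between the nonlinear and the Euclidean trajectories up to constants.

**Proposition 5.4.** *Suppose that $|x|=L>0$ for all $x\in\mathcal M$ and that $\min_iA_{ii}\ge1/5$. For either method,*

$$
\frac{\operatorname{osc}(\mathbf x_0)^2}{2L}\le\sup_k\|\mathbf x_k-A^k\mathbf x_0\|_\infty\le20K\operatorname{osc}(\mathbf x_0)^2.
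$$

*The lower bound holds for every $\mathbf x_0\in\mathcal M^N$, and the upper bound for every $\mathbf x_0\in\mathcal N$.*

*Proof.* The upper bound is (3.8). For the lower bound,

$$
\Gamma_k(\mathbf x_0)=L^2-|A^k\mathbf x_0|^2\le2L\big(|\mathbf x_k|-|A^k\mathbf x_0|\big)\le2L\,|\mathbf x_k-A^k\mathbf x_0|.
$$

The Cauchy–Schwarz estimate in the proof of Lemma 3.1 gives $|g_0|^2\le\frac45(v_0+|g_0|^2)$. Thus $\frac14|g_0|^2\le\Gamma_1(\mathbf x_0)$, and so $\operatorname{osc}(\mathbf x_0)^2=\sup_k\|\Gamma_k(\mathbf x_0)\|_\infty$. ∎

## 6. Conclusion

Small mean oscillation of the initial state guarantees linear convergence of Riemannian and projected gradient descent on every compact submanifold, with one communication round per iteration. The network enters the threshold only through an aperiodicity parameter. That parameter is absent for the projected method, and some dependence on it is unavoidable for the Riemannian method with a unit step. For smaller oscillation and $\sigma\ge1/2$, the Euclidean error bound holds up to a factor $1+O(\eta)$ at all times. It remains open whether the Euclidean rate holds with an absolute prefactor on the whole neighborhood $\mathcal N$.
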